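\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\dist}{dist}

\title{Inducing Points for Kernel Multigrid:\\ Sharp Iteration Counts via the Regularity of Global Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Multigrid (KMG) trains additive Gaussian Processes by following each Back-fitting sweep with a sparse regression on $m$ inducing points per coordinate. Its existing analysis asks for $m\approx n^{1/(2s)}$, where $n$ is the data size and $s$ the Sobolev order of the kernel, while its experiments use $m=10$. We determine how many inducing points are needed and where they should go. For half-integer Mat\'ern kernels and uniform data, halving the error takes $\Theta(1+n/m^{2s+1})$ iterations with uniformly selected points. Chebyshev points reduce this to $\Theta(1+n/m^{4s})$, and no placement does better. Thus a fixed $m$ leaves the iteration count linear in $n$, and order $n^{1/(4s)}$ points are necessary and sufficient to keep it bounded. The optimal rate persists for dependent features, even on a two-dimensional surface, provided that no two features have parallel gradients. The reason is that Back-fitting on $D$ such features has at most $D(D-1)/2$ slow directions, all of which come from smooth functional identities. We also show that smoothing the coarse basis makes a constant number of inducing points sufficient.
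\end{abstract}

\section{Introduction}

An additive Gaussian Process (GP) writes a function of $D$ features as a sum of one-dimensional components, each of which can be inspected separately. Back-fitting computes their posterior means by cycling through one-dimensional regressions. \citet{ZD} showed that this takes at least order $n$ sweeps on $n$ observations, because a constant assigned to the wrong coordinate is moved very slowly. They call such a direction a \emph{global feature}. Their remedy, Kernel Multigrid (KMG), adds a correction built from $m$ inducing points per coordinate. For kernels of Sobolev order $s$ their analysis prescribes $m\approx n^{1/(2s)}$, yet ten points work well in all their experiments.

The correction is a combination of kernel translates, and no combination of Mat\'ern translates is constant. The coarse space therefore misses the very feature it was introduced to remove. How accurately must it approximate that feature, and what other features must it approximate? In practical terms, \emph{how many inducing points does KMG need, and where should they be placed?}

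We answer this up to constant factors. Let $T$ be the number of iterations that halves the error, and let $\lambda$ be the inverse noise variance. We call a random design \emph{transversal} if its features are smooth functions of latent variables and no two have parallel gradients (Assumption~\ref{as}). This includes uniform data on the cube, as well as many designs supported on a surface.

\begin{center}\small
\begin{tabular}{llcc}
\toprule
Design & Inducing points & Order of $T$ & Order of $m$ for bounded $T$\\
\midrule
Transversal & Chebyshev (optimal) & $1+\lambda n/m^{4s}$ & $(\lambda n)^{1/(4s)}$\\
Transversal, marginals bounded below & uniformly selected & $1+\lambda n/m^{2s+1}$ & $(\lambda n)^{1/(2s+1)}$\\
Worst Latin hypercube & Chebyshev (optimal) & $1+\lambda n/m^{2s}$ & $(\lambda n)^{1/(2s)}$\\
\bottomrule
\end{tabular}
\end{center}

The lower bounds in the first two rows are seen in ordinary use, starting from zero with responses drawn from the model. The gap between these rows comes entirely from the two ends of each feature's range. The upper bounds rest on a description of all global features. They correspond to the identities $\sum_d g_d(x_d)=0$ satisfied by the design, and we prove that these form a finite-dimensional space of smooth functions, separated from all other directions by a spectral gap.

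In summary, the square root of the previously prescribed number of inducing points is enough, and fewer will not do. For the Mat\'ern-$1/2$ kernel this lowers the cost of the dense coarse solve from order $n^{3/2}$ to $n^{3/4}$, below the cost of one sweep.

\subsection{Literature Review}

The closest work is that of \citet{ZD}, which gives a sufficient condition on the inducing points and no lower bound for KMG. The condition involves a restricted isometry constant, defined as an infimum over the full one-dimensional function spaces. That infimum is zero, since every one of these spaces contains the constants. We therefore do not use their convergence theorem. Theorem~\ref{thm:worst} recovers its exponent without that hypothesis. Other fast solvers for additive GPs use preconditioned conjugate gradients \citep{Wag}. Work on the number of inducing points in sparse GPs, such as \citet{Burt}, concerns the accuracy of an approximate posterior, whereas KMG converges to the exact posterior mean.

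\citet{BHT} named the identities $\sum_d g_d(x_d)=0$ \emph{concurvity} and proposed updating the polynomial parts of all components jointly. Geometric convergence for centered components was proved for smooth Back-fitting by \citet{MLN} and for crossed random effects by \citet{GHO}. Centering removes the constant features, but the designs treated here can have others that are not polynomial. For linear features in the plane, the inequality in Theorem~\ref{thm:korn} is due to \citet{PSS}; see also \citet{Boman}. We follow their strategy of differentiating away all but one summand, and carry it out for nonlinear features. The dimension bound in that theorem is Bol's classical bound from web geometry \citep{PP}.

That two-level convergence is governed by a weak approximation constant is well known \citep{XZ,FVZ}, and Lemma~\ref{lem:two} is a version of this principle. Smoothing a coarse basis is the idea of smoothed aggregation \citep{VMB,Brez}.

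The approximation orders we use also have precedents. Kernel interpolation doubles its order for suitable smooth targets \citep{Sch,KSW} and then saturates \citep{Wenzel}. On the torus, \citet{SA} shows that a constant target already saturates it. For surface splines, a boundary limits the order \citep{John}, and extra centers near the boundary restore it \citep{Hang}. We prove the one-dimensional versions we need, for arbitrary centers and the empirical norm. Our contribution is to show that these orders determine the iteration count of KMG.

Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:low} gives the lower bounds and Section~\ref{sec:up} the matching upper bounds. Section~\ref{sec:con} discusses limitations. All proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Throughout, $D\ge2$, $s\ge1$ and $\lambda>0$ are fixed, and $n$ is sufficiently large. Positive constants $c,C$, including those implicit in $\asymp$, may depend on $D$, the kernels and the design distribution. They do not depend on $n$, $\lambda$ or the inducing points, although how large $n$ must be may depend on $\lambda$.

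\subsection{Additive Mat\'ern GPs}

Let $k_d$ be a Mat\'ern kernel of smoothness $s-1/2$, with $s$ an integer, so that its Fourier transform is proportional to $(w_d^2+\omega^2)^{-s}$ for some $w_d>0$. We use the following standard facts \citep{Wend,CDT}. We have $k_d(x)=\pi_d(|x|)e^{-w_d|x|}$ for a polynomial $\pi_d$ of degree $s-1$. The derivatives of $k_d$ up to order $2s-2$ are bounded and Lipschitz. A positive multiple $L_d$ of $(w_d^2-\partial^2)^s$ satisfies $L_dk_d=\delta_0$. The reproducing kernel Hilbert space $\cH_d$ of $k_d$ on $[0,1]$ is $H^s[0,1]$, with an equivalent norm.

Let $\cH=\cH_1\times\dots\times\cH_D$. For $f\in\cH$ write $f_+(x)=\sum_df_d(x_d)$, and regard $f_d$ as a function of the $d$-th coordinate. Given $x_1,\dots,x_n\in[0,1]^D$, put $\|\varphi\|_n^2=n^{-1}\sum_i\varphi(x_i)^2$ and
\[
\tau=\frac1{\lambda n}.
\]
In the additive GP model, the response $Y$ is centered Gaussian with covariance $\sum_dK_d+\lambda^{-1}I$, where $K_d=[k_d(x_{i,d}-x_{j,d})]_{i,j}$. The vector $f^*\in\cH$ of posterior means minimizes
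\begin{equation}\label{eq:obj}
\|Y-f_+\|_n^2+\tau\|f\|_\cH^2 .
\end{equation}
The energy norm of this problem and its block diagonal part are
\[
\|f\|_A^2=\|f_+\|_n^2+\tau\|f\|_\cH^2,\qquad
\|f\|_M^2=\sum_d\|f_d\|_n^2+\tau\|f\|_\cH^2 .
\]
They satisfy
\begin{equation}\label{eq:AM}
D^{-1}\|f\|_A^2\le\|f\|_M^2\le C\|f\|_\cH^2\le C\tau^{-1}\|f\|_A^2 .
\end{equation}

\subsection{Kernel Multigrid}

Choose sets $U_d\subset[0,1]$ of $m$ inducing points each, without looking at $Y$. Put
\[
V_d=\operatorname{span}\{k_d(\cdot-u):u\in U_d\},\qquad V=V_1\times\dots\times V_D .
\]
One KMG iteration minimizes \eqref{eq:obj} over $f_1,\dots,f_D$ in turn, and then over $f+V$. The matrix formulas in Algorithm~3 of \citet{ZD} compute the values of these iterates at the data, whether or not the inducing points are data points. With Kernel Packets \citep{CDT}, they obtain a cost of $O(Dn\log n+(Dm)^3)$ per iteration.

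Let $P_d$ be the $A$-orthogonal projection onto the $d$-th factor of $\cH$, and $P_0$ the one onto $V$. An iteration multiplies the error $f^{(t)}-f^*$ by
\[
E=(I-P_0)(I-P_D)\cdots(I-P_1).
\]
We study the \emph{halving time}
\[
T=T(V)=\min\{t\ge1:\|E^t\|_A\le1/2\}.
\]
Since $\|f^*\|_A\le\|Y\|_n$, inequality \eqref{eq:AM} shows that $O(T\log(\lambda n/\varepsilon))$ iterations from zero give every component to uniform accuracy $\varepsilon\|Y\|_n$.

\subsection{Transversal Designs}

\begin{assumption}\label{as}
The design points are $x_i=(\phi_1(z_i),\dots,\phi_D(z_i))$. The $z_i$ are i.i.d.\ on a bounded connected Lipschitz domain $\Omega\subset\R^p$, with a density bounded above and away from zero. Each $\phi_d$ is $C^\infty$ near $\overline\Omega$ and has $\phi_d(\overline\Omega)=[0,1]$. For $d\ne e$, the vectors $\nabla\phi_d$ and $\nabla\phi_e$ are linearly independent at every point of $\overline\Omega$.
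\end{assumption}

Uniform data on the cube correspond to $p=D$ and $\phi_d(z)=z_d$. The assumption concerns only pairs of features, so it allows $p=2$ with any $D$. For example, it covers projections of a few variables on many distinct directions.

Let $\mu$ be the law of $x_i$ and $\mu_d$ its marginals. We write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm and $|f|_\mu^2=\sum_d\|f_d\|_\mu^2$. A \emph{Latin hypercube design} (LHD) is one in which every coordinate runs through a permutation of $1/n,2/n,\dots,1$.

\section{Kernel Multigrid Convergence Lower Bound}\label{sec:low}

We first reduce the halving time to an approximation problem. We then examine the constant feature for the Mat\'ern-$1/2$ kernel, where formulas are explicit, and finally for general $s$.

\subsection{Proof Overview}

For a finite-dimensional subspace $V\subset\cH$, define
\[
\Gamma(V)=\sup_{f\ne0}\frac{\dist_M(f,V)^2}{\|f\|_A^2}.
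\]

\begin{lemma}\label{lem:two}
For every design and every such $V$,
\[
\tfrac14\Gamma(V)\le T(V)\le3\bigl(1+D^2\Gamma(V)\bigr).
\]
Moreover, for all $e\in\cH$ and $t\ge1$,
\begin{equation}\label{eq:drift}
\dist_M(e-E^te,V)\le\sqrt t\,\|e\|_A .
\end{equation}
\end{lemma}

The feature $f=(1,-1,0,\dots,0)$ has $f_+=0$, so $\|f\|_A^2\le C\tau$. Hence, on every design,
\begin{equation}\label{eq:const}
T\ge c\,\lambda n\,\dist_n(1,V_1)^2 .
\end{equation}
A bounded halving time thus requires the coarse space to reproduce a constant to accuracy of order $(\lambda n)^{-1/2}$. Estimating this distance leads to our first main result.

\begin{theorem}\label{thm:low}
Under Assumption~\ref{as}, with probability tending to one, the following hold simultaneously for all $m\ge1$ and all inducing sets of size $m$.
\begin{enumerate}
\item[(a)] We have $T\ge c\lambda n/m^{4s}$. If $Y$ follows the additive GP model and $f^{(0)}=0$, then
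\[
\mathbb E_Y\|f_1^{(t)}-f_1^*\|_n^2\ge c\qquad\text{for all }1\le t\le c\lambda n/m^{4s}.
\]
\item[(b)] Fix $a\in(0,1]$. If the density of $\mu_1$ is bounded away from zero and $U_1$ has no point in $[0,a/m)$, both statements hold with $m^{2s+1}$ in place of $m^{4s}$, and with $c$ depending on $a$.
\end{enumerate}
\end{theorem}

In particular, with any fixed $m$, the first component has an error of constant size for order $n$ iterations.

\subsection{The Constant Feature for Mat\'ern-$1/2$ Kernels}

Let $k(x)=e^{-w|x|}$, with inducing points $u_1<\dots<u_m$. On a gap of length $\ell$ with midpoint $\bar u$, the kernel interpolant of $1$ is
\[
\frac{\cosh(w(x-\bar u))}{\cosh(w\ell/2)},
\]
and its squared $L^2$ error there is $w^4\ell^5/120$ to leading order. On $[0,u_1]$ the interpolant is $e^{-w(u_1-x)}$, with squared error $w^2u_1^3/3$ to leading order.

When all these lengths are about $1/m$, the interior gaps together contribute order $m^{-4}$, while a single end contributes order $m^{-3}$. These are the two exponents of Theorem~\ref{thm:low} at $s=1$. The experiments of \citet{ZD} have $m^3=1000$ and $n\le2000$, so their fast convergence is consistent with the theorem.

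\subsection{The Constant Feature for General Mat\'ern Kernels}

Every $v\in V_1$ solves $(\partial^2-w_1^2)^sv=0$ between inducing points. To the left of the first inducing point it solves the lower-order equation $(\partial-w_1)^sv=0$. One statement handles both situations.

\begin{proposition}\label{prop:cell}
Let $Q$ be a monic polynomial of degree $q$ whose roots are real and nonzero. Suppose that $Q(\partial)v=0$ on an open interval of length $\ell\le1$, and divide the interval into $2q+1$ equal open cells. Then $|1-v|\ge c\ell^q$ throughout at least one cell, where $c>0$ depends only on $Q$.
\end{proposition}

The bound holds on a whole cell, so it applies to the empirical norm even when the inducing points are tuned to the design.

\section{Optimal Inducing Points for Kernel Multigrid}\label{sec:up}

To match the lower bound we must control every slow direction. We identify these directions, approximate them, and deduce the convergence rates.

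\subsection{Global Features of a Design}

Define the space of global features
\[
\cN=\Bigl\{g\in\prod_dL^2(\mu_d):\ g_+=0\ \ \mu\text{-almost everywhere}\Bigr\},
\]
and let $\Pi$ be the orthogonal projection onto $\cN$ for the norm $|\cdot|_\mu$.

\begin{theorem}\label{thm:korn}
Under Assumption~\ref{as}, every $g\in\cN$ has all its components in $C^\infty[0,1]$, and $D-1\le\dim\cN\le D(D-1)/2$. Moreover,
\begin{equation}\label{eq:korn}
|f-\Pi f|_\mu\le C\|f_+\|_\mu\qquad\text{for all }f\in\prod_dL^2(\mu_d).
\end{equation}
\end{theorem}

Inequality \eqref{eq:korn} takes the place of a restricted isometry hypothesis. It transfers to the sample as follows.

\begin{lemma}[Splitting Property]\label{lem:split}
Under Assumption~\ref{as}, with probability tending to one:
\begin{enumerate}
\item[(R1)] For all $f\in\cH$, $\ \|f\|_A^2\asymp\|f_+\|_\mu^2+\tau\|f\|_\cH^2$ and $\|f\|_M^2\asymp|f|_\mu^2+\tau\|f\|_\cH^2$.
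\item[(R2)] Every interval $I$ with $\mu_1(I)\ge n^{-2/5}$ contains at least $n\mu_1(I)/2$ of the points $x_{i,1}$.
\item[(R3)] For all $f\in\cH$, $\ \|f-\Pi f\|_M\le C\|f\|_A$ and $\|\Pi f\|_{C^{2s}}\le C\tau^{-1/2}\|f\|_A$.
\end{enumerate}
\end{lemma}

\begin{remark}
Global features need not be constant. Suppose the features are the rescaled width, height and area of a rectangle:
\[
x_1=z_1,\qquad x_2=z_2,\qquad x_3=\tfrac13\bigl((1+z_1)(1+z_2)-1\bigr),\qquad z\in(0,1)^2 .
\]
Then $\cN$ contains $(\log(1+x),\log(1+x),-\log(1+3x))$. By Lemma~\ref{lem:two} and (R1), a coarse space of constants, or of polynomials of fixed degree, has $T\asymp\lambda n$ on this design.
\end{remark}

\subsection{Approximation by Inducing Points}

For a set $U=\{u_1<\dots<u_m\}$ with $m\ge s$, let $h(U)$ be the largest gap in $U\cup\{0,1\}$, and put
\[
\eta(U)=\max\{u_s,\ 1-u_{m-s+1}\}.
\]
Thus $\eta$ is small when $s$ inducing points lie close to each end.

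\begin{proposition}[Approximation Property]\label{prop:app}
Let $m\ge s$. For every $g\in C^{2s}[0,1]$ there is $v\in V_d$ with $\|v\|_{\cH_d}\le C\|g\|_{C^{2s}}$ and
\[
\|g-v\|_{L^2[0,1]}^2\le C\bigl(h(U_d)^{4s}+\eta(U_d)^{2s+1}\bigr)\|g\|_{C^{2s}}^2 .
\]
\end{proposition}

The \emph{Chebyshev points}
\[
u_j=\sin^2\frac{(2j-1)\pi}{4m},\qquad j=1,\dots,m,
\]
have $h\le\pi/(2m)$ and $\eta\le(s\pi/(2m))^2$. For them $h^{4s}+\eta^{2s+1}\le Cm^{-4s}$.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm:up}
Under Assumption~\ref{as}, with probability tending to one, all inducing sets of size $m\ge s$ satisfy
\[
T\le C\Bigl(1+\lambda n\max_d\bigl\{h(U_d)^{4s}+\eta(U_d)^{2s+1}\bigr\}\Bigr).
\]
\end{theorem}

Together with Theorem~\ref{thm:low}, this answers our question.

\begin{corollary}\label{cor}
Suppose Assumption~\ref{as} holds, and let $s\le m\le n$.
\begin{enumerate}
\item[(a)] With probability tending to one, Chebyshev points give $T\asymp1+\lambda n/m^{4s}$. The minimum of $T$ over all inducing sets of size $m$ has the same order.
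\item[(b)] Suppose all marginal densities are bounded away from zero, and select each $U_d$ uniformly at random from $x_{1,d},\dots,x_{n,d}$. For each $\delta>0$, with probability at least $1-\delta-o(1)$, we have $T\asymp1+\lambda n/m^{2s+1}$, with constants depending on $\delta$.
\end{enumerate}
\end{corollary}

The Chebyshev points require no knowledge of $\phi$ or $\cN$. With $m\asymp n^{1/(4s)}$ of them, KMG reaches any inverse polynomial accuracy in $O(\log n)$ iterations, and its coarse solve costs $o(n)$ for every $s\ge1$.

\begin{remark}\label{rem:lhd}
These conclusions also hold for an LHD with independent uniformly random permutations, taking $\mu$ to be Lebesgue measure. In that case they hold with probability at least $1-\delta-o(1)$, and the constants may depend on $\delta$ and $\lambda$. See Appendix~\ref{app:split}.
\end{remark}

\subsection{A Counterexample with Two Equal Features}

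Some condition on pairs of features is necessary. If two features coincide, then $(\varphi,-\varphi,0,\dots,0)$ is a global feature for every $\varphi$, however rough.

\begin{theorem}\label{thm:worst}
Let $s\le m\le n$. On every LHD, $T\le C(1+\lambda n\max_dh(U_d)^{2s})$. On an LHD whose first two coordinates coincide, $T\ge c\lambda n/m^{2s}$ for all inducing sets of size $m$.
\end{theorem}

The exponent proposed by \citet{ZD} is therefore the right one for the worst LHD, and Chebyshev points are optimal there too.

\subsection{Smoothing the Coarse Basis}

The obstacle in Theorem~\ref{thm:low} is the shape of the kernel translates, and it disappears if we change that shape. Let
\[
\cJ=\frac1D\sum_{d=1}^D(I-P_d).
\]
To apply $\cJ$, run the $D$ Back-fitting updates with zero response from the same starting point, and average the results.

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{as}, there are constants $m_0,c_0,C_0$ such that the following hold with probability tending to one.
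\begin{enumerate}
\item[(a)] The operator $P_1+\dots+P_D$ has exactly $\dim\cN$ eigenvalues in $[c\tau,C\tau]$, counted with multiplicity. The rest of its spectrum lies in $[c_0,D]$.
\item[(b)] If $V$ comes from $m_0$ Chebyshev points per coordinate and $j=\lceil C_0\log(\lambda n)\rceil$, then $T(\cJ^jV)\le C$.
\end{enumerate}
\end{theorem}

So a constant number of inducing points does suffice, after a setup of $O(\log n)$ sweeps that does not involve $Y$.

\section{Conclusions and Discussion}\label{sec:con}

We have found the exact order of the iteration count of KMG. A bounded halving time requires order $n^{1/(2s+1)}$ uniformly selected inducing points, or $n^{1/(4s)}$ optimally placed ones. The second threshold is the same for all transversal designs, and it rises to $n^{1/(2s)}$ when a feature is duplicated.

Three questions remain. Firstly, we have not tracked the dependence on $D$, on the length scales, or on the angles between feature gradients, and we report no experiments. A bound uniform in those angles would connect Corollary~\ref{cor} to Theorem~\ref{thm:worst}.

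Secondly, Propositions~\ref{prop:cell} and~\ref{prop:app} use the differential equation of a half-integer Mat\'ern kernel. Other smoothness values lead to nonlocal operators and need different arguments.

Thirdly, our lower bounds concern KMG as a stationary iteration. They do not apply to Krylov acceleration, which can exploit the isolated eigenvalues in Theorem~\ref{thm:smooth}(a).

\appendix

\section{Useful Lemmas and Global Features}

\subsection{Proof of Lemma~\ref{lem:two}}

Consider one iteration that starts with error $e$. Let $\delta_1,\dots,\delta_D,\delta_0$ be the successive corrections, and put $y=Ee$. Each step is an orthogonal projection, so
\[
\Delta:=\|e\|_A^2-\|y\|_A^2=\sum_{j=0}^D\|\delta_j\|_A^2 .
\]
The corrections $\delta_1,\dots,\delta_D$ lie in different factors of $\cH$, and $\delta_0\in V$. Therefore
\[
\dist_M(e-y,V)^2\le\|\delta_1+\dots+\delta_D\|_M^2=\sum_{d=1}^D\|\delta_d\|_A^2\le\Delta .
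\]
Over $t$ iterations the quantities $\Delta$ sum to at most $\|e\|_A^2$. The triangle and Cauchy--Schwarz inequalities give \eqref{eq:drift}.

Write $\Gamma=\Gamma(V)$, which is finite by \eqref{eq:AM}. Just after step $d$ the error lies in $\ker P_d$, and at most $D$ corrections follow. Hence $\|P_dy\|_A^2\le D\Delta$. Let $v\in V$ be closest to $y$ in the $M$-norm. Since $P_0y=0$,
\[
\|y\|_A^2=\langle y,y-v\rangle_A\le\Bigl(\sum_{d=1}^D\|P_dy\|_A^2\Bigr)^{1/2}\|y-v\|_M\le D\sqrt{\Delta\Gamma}\,\|y\|_A .
\]
It follows that $\|E\|_A^2\le1-(1+D^2\Gamma)^{-1}$, and so $T\le\lceil(1+D^2\Gamma)\log4\rceil\le3(1+D^2\Gamma)$.

Conversely, \eqref{eq:drift} gives, for every $f$,
\[
\dist_M(f,V)\le\sqrt T\|f\|_A+\dist_M(E^Tf,V)\le\bigl(\sqrt T+\tfrac12\sqrt\Gamma\bigr)\|f\|_A .
\]
Taking the supremum yields $\Gamma\le4T$. \qed

\subsection{Proof of Theorem~\ref{thm:korn}}

We use the Lions--Ne\v{c}as lemma \citep[Section~2]{AG}. On a bounded Lipschitz domain, for any integer $r$, if $G$ and $\nabla G$ belong to $H^{r-1}$, then $G\in H^r$ and
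\begin{equation}\label{eq:necas}
\|G\|_{H^r}\le C_r\bigl(\|G\|_{H^{r-1}}+\|\nabla G\|_{H^{r-1}}\bigr).
\end{equation}
Here $H^{-j}$ is the dual of $H_0^j$.

\medskip\noindent\textbf{A differential system.}
Let $f\in\prod_dL^2(\mu_d)$, and put $F_d=f_d\circ\phi_d$ and $F=\sum_dF_d$. Then $\|F_d\|_{L^2(\Omega)}\asymp\|f_d\|_\mu$ and $\|F\|_{L^2(\Omega)}\asymp\|f_+\|_\mu$. Define the vector field $Z_d=|\nabla\phi_d|^{-2}\nabla\phi_d\cdot\nabla$ and the distributions $F_{d,j}=Z_d^jF_d$. For smooth $f_d$ we have $F_{d,j}=f_d^{(j)}\circ\phi_d$, and hence
\begin{equation}\label{eq:chain}
\nabla F_{d,j}=F_{d,j+1}\nabla\phi_d .
\end{equation}
By density, \eqref{eq:chain} holds in the sense of distributions for all $f_d\in L^2(\mu_d)$.

For $e\ne d$, rescale the component of $\nabla\phi_d$ orthogonal to $\nabla\phi_e$ to obtain a smooth vector field $X_{de}$ with $X_{de}\phi_d=1$ and $X_{de}\phi_e=0$. Let $R_d$ be the product of the $q=D-1$ fields $X_{de}$, in any order. By \eqref{eq:chain}, $R_dF_l$ is a combination of $F_{l,0},\dots,F_{l,q}$ with smooth coefficients. The coefficient of $F_{l,q}$ is $\prod_{e\ne d}X_{de}\phi_l$, which is $1$ if $l=d$ and $0$ otherwise. Summing over $l$ gives
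\begin{equation}\label{eq:top}
F_{d,q}=R_dF+\sum_{l=1}^D\sum_{j<q}b_{dlj}F_{l,j},\qquad b_{dlj}\in C^\infty(\overline\Omega).
\end{equation}

\medskip\noindent\textbf{Gain of one derivative.}
Let $r\ge0$ be an integer for which $B=\|F\|_{H^r}+\sum_d\|F_d\|_{H^{r-1}}$ is finite. Then $\|F_{l,j}\|_{H^{r-1-j}}\le C_rB$ for $j\le q$. Equation \eqref{eq:top} improves this at $j=q$ to $\|F_{d,q}\|_{H^{r-q}}\le C_rB$. Suppose that $\|F_{d,j+1}\|_{H^{r-j-1}}\le C_rB$. By \eqref{eq:chain}, both $F_{d,j}$ and its gradient obey this bound in $H^{r-j-1}$, so \eqref{eq:necas} gives $\|F_{d,j}\|_{H^{r-j}}\le C_rB$. Descending to $j=0$, we obtain
\begin{equation}\label{eq:gain}
\sum_d\|F_d\|_{H^r}\le C_r\Bigl(\|F\|_{H^r}+\sum_d\|F_d\|_{H^{r-1}}\Bigr).
\end{equation}

\medskip\noindent\textbf{The inequality.}
If \eqref{eq:korn} failed, there would be a sequence of unit vectors orthogonal to $\cN$ with $\|f_+\|_\mu\to0$. The embedding $L^2(\Omega)\subset H^{-1}(\Omega)$ is compact, so along a subsequence each $F_d$ converges in $H^{-1}$. Applying \eqref{eq:gain} with $r=0$ to differences shows that this subsequence is Cauchy. Its limit is a unit vector that lies in $\cN$ and is orthogonal to $\cN$, a contradiction.

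\medskip\noindent\textbf{Smoothness.}
If $f\in\cN$, then $F=0$. Using \eqref{eq:gain} for $r=1,2,\dots$ gives $F_d\in C^\infty(\overline\Omega)$. The set $\phi_d(\Omega)$ is open, connected and dense in $[0,1]$, so it equals $(0,1)$. Taking $\phi_d$ as a local coordinate shows that $f_d$ has a smooth representative on $(0,1)$, with $f_d^{(j)}\circ\phi_d=F_{d,j}$. All its derivatives are therefore bounded, and it extends to $C^\infty[0,1]$.

\medskip\noindent\textbf{Dimension.}
Constants that sum to zero give $\dim\cN\ge D-1$. For the upper bound we repeat Bol's count. Fix $z_0\in\Omega$, and let $\cN^j$ consist of those $f\in\cN$ with $F_{d,i}(z_0)=0$ for all $d$ and all $i<j$. By \eqref{eq:chain} and \eqref{eq:top}, the vector $(F_{d,i})_{d,\,i<q}$ solves a homogeneous linear differential equation along every smooth path in $\Omega$. Hence $\cN^q=\{0\}$.

For $f\in\cN^j$ with $j<q$, the Taylor term of $F$ of degree $j$ gives
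\[
\sum_dF_{d,j}(z_0)\,(\nabla\phi_d(z_0)\cdot y)^j=0\qquad\text{for all }y\in\R^p .
\]
Any $j+1$ of these powers are linearly independent, since $j$ directional derivatives can annihilate all but a chosen one. Thus $\dim(\cN^j/\cN^{j+1})\le D-j-1$. Summing over $0\le j\le D-2$ gives $D(D-1)/2$. \qed

\subsection{Proof of Lemma~\ref{lem:split} and Remark~\ref{rem:lhd}}\label{app:split}

For every interval $I\subset[0,1]$,
\begin{equation}\label{eq:marg}
c|I|^p\le\mu_d(I)\le C|I| .
\end{equation}
For the upper bound, cover $\overline\Omega$ by finitely many charts in which $\phi_d$ is a coordinate. For the lower bound, $\phi_d^{-1}(I)$ contains the intersection of $\Omega$ with a ball of radius $c|I|$ centered in $\overline\Omega$. This intersection has volume at least $c|I|^p$ because $\Omega$ is Lipschitz. A chart at an interior point also gives an interval $I_0$ on which the density of $\mu_1$ is bounded away from zero.

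Write $\|f\|_*^2=\|f_+\|_\mu^2+\tau\|f\|_\cH^2$ and $r=f-\Pi f$. As $\cN$ is a finite-dimensional space of smooth functions, $\|\Pi f\|_{C^{2s}}\le C|f|_\mu\le C\|f\|_\cH$. Combining this with \eqref{eq:korn},
\begin{equation}\label{eq:pop}
\|\Pi f\|_{C^{2s}}^2\le C\tau^{-1}\|f\|_*^2,\qquad |r|_\mu^2+\tau\|r\|_\cH^2\le C\|f\|_*^2 .
\end{equation}
So (R1) implies (R3). The second half of (R1) is the first half applied to one component at a time. Property (R2) follows from the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which bounds the uniform error of the empirical distribution function by $O_P(n^{-1/2})$. It remains to prove $\|f\|_A\asymp\|f\|_*$.

Let $x$ lie in an interval $I\subset[0,1]$ of length $\ell=\tau^{1/(p+1)}$. By \eqref{eq:marg} and \eqref{eq:pop},
\[
r_d(x)^2\le\frac{2\|r_d\|_\mu^2}{\mu_d(I)}+2\ell\|r_d'\|_{L^2}^2\le C\tau^{-p/(p+1)}\|f\|_*^2 .
\]
On the support of $\mu$ we have $f_+=r_+$, so $f_+^2$ obeys the same bound there.

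We use the matrix Chernoff inequality \citep[Theorem~1.1]{Tropp} in the following form. Suppose independent positive semidefinite $N\times N$ matrices have norm at most $\beta$, and their sum has mean $I$. Then the spectrum of the sum lies in $[1/2,3/2]$ with probability at least $1-2Ne^{-1/(10\beta)}$.

Let $\mathcal F=\prod_d\operatorname{span}\{k_d(\cdot-j/n^2):0\le j\le n^2\}$, with the norm $\|\cdot\|_*$. On $\mathcal F$, the form $\|f\|_A^2$ is the sum of the independent forms $n^{-1}(f_+(x_i)^2+\tau\|f\|_\cH^2)$, and its mean is $\|f\|_*^2$. Here $N=D(n^2+1)$ and $\beta=O(n^{-1/(p+1)})$. Hence $\frac12\|f\|_*^2\le\|f\|_A^2\le\frac32\|f\|_*^2$ on $\mathcal F$, with probability tending to one.

Decompose a general $f$ as $a+b$, with $a\in\mathcal F$ and $b$ orthogonal to $\mathcal F$ in $\cH$. Each $b_d$ vanishes on the grid, so $\|b_+\|_\infty^2\le Cn^{-2}\|b\|_\cH^2\le\tau\|b\|_\cH^2$. Consequently $\|f\|_A^2$ is within a factor $3$ of $\|a\|_A^2+\tau\|b\|_\cH^2$, and the same holds for $\|\cdot\|_*$. This proves (R1).

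\medskip\noindent\textbf{Random LHDs.}
Draw i.i.d.\ uniform points $x_i'$, and let $nx_{i,d}$ be the rank of $x_{i,d}'$ in its coordinate. This produces a random LHD. By the DKW inequality, $\Delta=\max_{i,d}|x_{i,d}-x'_{i,d}|\le C_\delta n^{-1/2}$ with probability at least $1-\delta$. Each point of $[0,1]$ is within $\Delta$ of at most $2n\Delta+1$ grid points, so Cauchy--Schwarz gives
\[
\frac1n\sum_i|f_d(x_{i,d})-f_d(x'_{i,d})|^2\le\Delta\Bigl(2\Delta+\frac1n\Bigr)\|f_d'\|_{L^2}^2\le C_\delta\lambda\tau\|f_d\|_{\cH_d}^2 .
\]
The two designs thus have equivalent energy norms, and (R1) and (R3) carry over. Property (R2) is immediate for the grid. Apart from the random selection in Corollary~\ref{cor}(b), which we treat for both designs, the later proofs under Assumption~\ref{as} use the randomness of the design only through (R1)--(R3). \qed

\section{Proof of the Lower Bound}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
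Rescale the interval to $(0,1)$, and let $e$ be the rescaled version of $1-v$. Put $Q_\ell(\zeta)=\ell^qQ(\zeta/\ell)$, which extends continuously to $Q_0(\zeta)=\zeta^q$. Then $Q_\ell(\partial)e=\ell^qQ(0)$, so $e$ solves $\partial Q_\ell(\partial)e=0$.

For every $\ell\in[0,1]$ this equation has order $q+1$ and real characteristic roots. By Rolle's theorem, a nonzero solution has at most $q$ zeros. Choose $\xi_0,\dots,\xi_q$ in the closures of cells $1,3,\dots,2q+1$, respectively. The linear map from the initial data $(e(0),\dots,e^{(q)}(0))$ to the values $(e(\xi_j))_j$ is then invertible. It depends continuously on $(\ell,\xi_0,\dots,\xi_q)$, which ranges over a compact set. Therefore
\[
\ell^q|Q(0)|=|Q_\ell(\partial)e(0)|\le C\max_j|e(\xi_j)| ,
\]
with $C$ depending only on $Q$. If each of these cells contained a point with $|e|<\ell^q|Q(0)|/C$, this inequality would fail.
\end{proof}

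\begin{proof}[Proof of Theorem~\ref{thm:low}]
Assume (R1)--(R3), and put $\epsilon=\dist_n(1,V_1)$. We may assume $m^{4s}\le\lambda n$ in (a) and $m^{2s+1}\le\lambda n$ in (b), since otherwise the claims are trivial. In both cases $m=O(n^{1/3})$, so (R2) applies to intervals of mass at least $c/m$.

\medskip\noindent\textbf{The halving time.}
Divide $I_0$ into $2m$ equal open intervals. At least $m$ of them contain no inducing point. Given $v\in V_1$, apply Proposition~\ref{prop:cell} to each of these with $Q(\zeta)=(\zeta^2-w_1^2)^s$. We obtain $m$ disjoint cells on which $|1-v|\ge cm^{-2s}$, each holding at least $cn/m$ data points. Thus $\epsilon^2\ge cm^{-4s}$.

In case (b), apply the proposition to $(0,a/m)$ with $Q(\zeta)=(\zeta-w_1)^s$. We obtain one cell on which $|1-v|\ge cm^{-s}$, holding at least $cn/m$ data points. Thus $\epsilon^2\ge cm^{-2s-1}$.

The bounds on $T$ now follow from \eqref{eq:const}. It remains to show that the expected error from a zero start is at least $c$ whenever $1\le t\le c\epsilon^2/\tau$.

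\medskip\noindent\textbf{Responses that excite a global feature.}
Let $\cN_1=\{g_1:g\in\cN\}$, with the norm $\|\cdot\|$ of $\cH_1$. This space is finite-dimensional and contains $1$. For $\psi\in\cN_1$, take the response $Y^\psi=(\psi(x_{i,1}))_i$ and put $\hat\psi=(\psi,0,\dots,0)$. The first update overwrites the first component, so KMG has the same iterates for $t\ge1$ whether it starts from $0$ or from $\hat\psi$. Its error is therefore $E^te^\psi$, where $e^\psi=\hat\psi-f^*$. The normal equations of \eqref{eq:obj} give
\begin{equation}\label{eq:normal}
\langle e^\psi,f\rangle_A=\tau\langle\hat\psi,f\rangle_\cH\qquad\text{for all }f\in\cH .
\end{equation}
Taking $f=e^\psi$ shows that $\|e^\psi\|_A\le\sqrt\tau\|\psi\|$.

Let $\Pi'$ be the $\cH$-orthogonal projection onto $\cN$. Taking $f\in\cN$ in \eqref{eq:normal} gives $\Pi'e^\psi=\Pi'\hat\psi$. With $r=e^\psi-\Pi e^\psi$, we therefore have
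\[
\Pi e^\psi=\Pi'\hat\psi-\Pi'r .
\]
By (R1) and (R3), $\|r\|_\cH\le C\|\psi\|$ and $|r|_\mu\le C\sqrt\tau\|\psi\|$. Any sequence that is bounded in $\cH$ and tends to zero in $|\cdot|_\mu$ tends weakly to zero in $\cH$, because the marginals have full support. As $\Pi'$ has finite rank, $\|\Pi'r\|_\cH\le o(1)\|\psi\|$, where $o(1)$ is a deterministic quantity that vanishes as $\tau\to0$.

The map $\psi\mapsto(\Pi'\hat\psi)_1$ on $\cN_1$ does not depend on $n$. It is invertible, because $\langle(\Pi'\hat\psi)_1,\psi\rangle=\|\Pi'\hat\psi\|_\cH^2$ vanishes only if $\psi\perp\cN_1$. Hence, for large $n$, the map $\psi\mapsto(\Pi e^\psi)_1$ is invertible on $\cN_1$, with inverse of norm at most $C$.

\medskip\noindent\textbf{The feature persists.}
Let $\gamma_0$ maximize $\dist_n(\cdot,V_1)$ on the unit sphere of $\cN_1$, and call the maximum $\bar\epsilon$. Then $\bar\epsilon\ge c\epsilon$. Choose $\psi$ with $(\Pi e^\psi)_1=\gamma_0$ and $\|\psi\|\le C$. Put $e_t=E^te^\psi$ and $\gamma_t=(\Pi e_t)_1$. Since $\|e_t\|_A\le C\sqrt\tau$, (R3) gives $\|e_{t,1}-\gamma_t\|_n\le C\sqrt\tau$ for all $t\ge0$. Together with \eqref{eq:drift}, this yields, for $t\ge1$,
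\[
\bar\epsilon=\dist_n(\gamma_0,V_1)\le\dist_n(\gamma_t,V_1)+C\sqrt{t\tau}\le\bar\epsilon\,\|\gamma_t\|+C\sqrt{t\tau}.
\]
So $\|\gamma_t\|\ge1/2$ when $t\le c\epsilon^2/\tau$. By (R1) and the equivalence of norms on $\cN_1$, we have $\|\gamma_t\|_n^2\ge(c-\tau)\|\gamma_t\|^2$. Hence $\|e_{t,1}\|_n\ge c$ for large $n$.

\medskip\noindent\textbf{Random responses.}
The error from a zero start is linear in $Y$. By the reproducing property and Cauchy--Schwarz,
\[
\operatorname{Cov}(Y)\succeq K_1\succeq Y^\psi(Y^\psi)^{\mathsf T}/\|\psi\|^2 .
\]
Therefore $\mathbb E_Y\|f_1^{(t)}-f_1^*\|_n^2\ge\|e_{t,1}\|_n^2/\|\psi\|^2\ge c$.
\end{proof}

\section{Convergence Rates of Kernel Multigrid}

\subsection{Approximation Property}

If $\varphi\in H^s[0,1]$ vanishes on a set $U$ of at least $s$ points, and $h=h(U)$, then
\begin{equation}\label{eq:zeros}
\|\varphi\|_{L^2}+h\|\varphi'\|_{L^2}\le Ch^s\|\varphi^{(s)}\|_{L^2}.
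\end{equation}
To see this, partition $[0,1]$ into intervals that each contain between $s$ and $2s-1$ points of $U$. Their lengths are at most $2sh$. By Rolle's theorem, each of $\varphi,\dots,\varphi^{(s-1)}$ has a zero in every interval, and repeated use of Poincar\'e's inequality gives \eqref{eq:zeros}.

\begin{proof}[Proof of Proposition~\ref{prop:app}]
Drop the index $d$, and assume $\|g\|_{C^{2s}}=1$.

\medskip\noindent\textbf{Interior part.}
This is the standard doubling argument \citep{Sch}. Let $g_0(x)=\int_0^1k(x-y)Lg(y)\,dy$. Then $\langle g_0,\varphi\rangle_{\cH_d}=\int_0^1(Lg)\varphi$ for all $\varphi\in\cH_d$, so $\|g_0\|_{\cH_d}\le C$. Let $v_0$ be the $\cH_d$-orthogonal projection of $g_0$ onto $V_d$. The error $e=g_0-v_0$ vanishes on $U$, so
\[
\|e\|_{\cH_d}^2=\int_0^1(Lg)e\le C\|e\|_{L^2}\le Ch^s\|e\|_{\cH_d}.
\]
A second use of \eqref{eq:zeros} gives $\|e\|_{L^2}\le Ch^{2s}$.

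\medskip\noindent\textbf{Boundary part.}
Since $L(g-g_0)=0$ on $(0,1)$, we have $g-g_0=q_-(x)e^{-wx}+q_+(x)e^{wx}$ for polynomials $q_\pm$ of degree less than $s$. Their coefficients are bounded because $\|g-g_0\|_{L^2}\le C$. By symmetry it suffices to approximate $q_-(x)e^{-wx}$. Using divided differences in $y$, define
\[
\Lambda=\sum_{j=0}^{s-1}\alpha_j[u_1,\dots,u_{j+1}],\qquad v_-(x)=\Lambda_y\,k(x-y)\in V_d .
\]
For $x\ge u_s$ we have $v_-(x)=e^{-wx}\Lambda_y\{e^{wy}\pi(x-y)\}$.

Consider the linear map from $\alpha\in\R^s$ to the polynomial $\Lambda_y\{e^{wy}\pi(x-y)\}$, whose degree is less than $s$. It is defined and continuous for all $(u_1,\dots,u_s)\in[0,1]^s$, including coincident nodes. It is also injective. Indeed, the translates of $\pi$ span all polynomials of degree less than $s$, so if the image is zero, then $\Lambda$ annihilates $e^{wy}$ times every such polynomial. These functions attain arbitrary Hermite data at the $s$ nodes, which forces $\alpha=0$. By compactness, the inverse is uniformly bounded.

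We can thus choose $|\alpha|\le C$ so that $v_-(x)=q_-(x)e^{-wx}$ for $x\ge u_s$. A divided difference of order $j$ is $1/j!$ times an average of $j$-th derivatives. The derivatives of $v_-$ up to order $s-1$ therefore involve only derivatives of $k$ up to order $2s-2$, and they are bounded and Lipschitz with uniform constants. It follows that $\|v_-\|_{\cH_d}\le C$. Taylor expansion at $u_s$ gives $|q_-(x)e^{-wx}-v_-(x)|\le C\eta^s$ on $[0,u_s]$, so the squared $L^2$ error is at most $C\eta^{2s+1}$.

Construct $v_+$ in the same way at the right end, and take $v=v_0+v_-+v_+$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:up} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Assume (R1)--(R3), and let $\theta$ be the maximum in the statement. Given $f\in\cH$, apply Proposition~\ref{prop:app} to each component of $g=\Pi f$ to obtain $v\in V$. By (R1), the upper bound in \eqref{eq:marg}, and (R3),
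\[
\|g-v\|_M^2\le C(\theta+\tau)\|g\|_{C^{2s}}^2\le C(1+\theta/\tau)\|f\|_A^2 .
\]
Also $\|f-g\|_M\le C\|f\|_A$ by (R3). Hence $\Gamma(V)\le C(1+\theta/\tau)$, and Lemma~\ref{lem:two} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Part (a) follows from Theorems~\ref{thm:low}(a) and~\ref{thm:up}, together with $T\ge1$.

In (b), the points of $U_d$ are i.i.d.\ from $\mu_d$. The interval $[0,\ell)$ contains one of them with probability at most $Cm\ell$. A given interval of length $\ell\ge2/m$ contains none with probability at most $e^{-cm\ell}$. Both bounds also hold for selection without replacement from an LHD.

The first bound shows that Theorem~\ref{thm:low}(b) applies with $a=c\delta$, except with probability $\delta/2$. Apply the second bound to $s$ consecutive intervals of length $C_\delta/m$ at each end, and to a partition of $[0,1]$ into intervals of length about $C_\delta\log(2m)/m$. Except with probability $\delta/2$, we get
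\[
\eta(U_d)\le C_\delta/m,\qquad h(U_d)\le C_\delta\log(2m)/m\qquad\text{for all }d .
\]
These bounds are trivial if the intervals do not fit in $[0,1]$. Since $4s>2s+1$, we have $h^{4s}+\eta^{2s+1}\le C_\delta m^{-2s-1}$, and Theorem~\ref{thm:up} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}

On an LHD, every $\varphi\in H^1[0,1]$ satisfies $\|\varphi\|_n^2\le2\|\varphi\|_{L^2}^2+2n^{-2}\|\varphi'\|_{L^2}^2$. Let $v_d$ be the $\cH_d$-orthogonal projection of $f_d$ onto $V_d$. Since $h(U_d)\ge1/(2n)$, inequality \eqref{eq:zeros} gives $\|f_d-v_d\|_n^2\le Ch(U_d)^{2s}\|f_d\|_{\cH_d}^2$. Hence $\Gamma(V)\le1+C\tau^{-1}\max_dh(U_d)^{2s}$, which proves the upper bound.

For the lower bound we may assume $m^{2s}\le\lambda n$, and hence $n\ge4(m+1)$. Fix a smooth function $\chi$ supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Since $\dim V_1\le m$, there is a unit vector $\alpha\in\R^{m+1}$ for which
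\[
\varphi(x)=\sum_{j=0}^m\alpha_j\,\chi\bigl((m+1)x-j\bigr)
\]
is orthogonal to $V_1$ in the empirical inner product. Each bump equals $1$ on at least $n/(4(m+1))$ grid points, so $\|\varphi\|_n^2\ge c/m$. On the other hand, $\|\varphi\|_{H^s}^2\le Cm^{2s-1}$.

The vector $f=(\varphi,-\varphi,0,\dots,0)$ has $f_+=0$ on the design. Thus $\dist_M(f,V)^2\ge c/m$ and $\|f\|_A^2\le C\tau m^{2s-1}$. Lemma~\ref{lem:two} gives $T\ge c/(\tau m^{2s})$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Assume (R1)--(R3), and let $B=P_1+\dots+P_D$, so that $\cJ=I-B/D$. The definitions give $\langle Bf,f'\rangle_M=\langle f,f'\rangle_A$. Thus $B$ is self-adjoint in the $M$ inner product, with Rayleigh quotient $\|f\|_A^2/\|f\|_M^2$.

By \eqref{eq:AM}, this quotient lies in $[c\tau,D]$. On $\cN$ it is at most $C\tau$, by (R1) and the equivalence of norms on $\cN$. On $\cH\cap\ker\Pi$, which has codimension $\dim\cN$, it is at least some constant $c_0>0$, by (R3). The min--max principle proves (a).

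Let $W$ be the span of the eigenvectors with eigenvalue at most $C\tau$. Let $\Pi_W$ and $\Pi_V$ be the $M$-orthogonal projections onto $W$ and $V$. For $y\in W$, Theorem~\ref{thm:up} and Lemma~\ref{lem:two} give
\[
\|y-\Pi_Vy\|_M^2\le\Gamma(V)\|y\|_A^2\le C(\tau+m_0^{-4s})\|y\|_M^2\le\tfrac14\|y\|_M^2,
\]
provided $m_0$ is a large enough constant. So $\Pi_W\Pi_V$ is invertible on $W$, with inverse of norm at most $2$.

Take $C_0=D/(2c_0)$. On $W^\perp$, the norm of $\cJ^j$ is at most $e^{-c_0j/D}\le\sqrt\tau$. On $W$, the inverse of $\cJ^j$ has norm at most $(1-C\tau)^{-j}\le2$. Given $f\in\cH$, put $y=\Pi_Wf$, and choose $y'\in W$ with $\cJ^j\Pi_W\Pi_Vy'=y$ and $\|y'\|_M\le4\|y\|_M$. Then $v=\cJ^j\Pi_Vy'$ lies in $\cJ^jV$, and by \eqref{eq:AM},
\[
\|v-y\|_M=\|\cJ^j(I-\Pi_W)\Pi_Vy'\|_M\le4\sqrt\tau\,\|f\|_M\le C\|f\|_A .
\]
Finally, $\|f-y\|_M^2\le c_0^{-1}\|f\|_A^2$ by (a). Hence $\Gamma(\cJ^jV)\le C$, and Lemma~\ref{lem:two} proves (b). \qed

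\end{document}
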